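# The Recursion in SVM Based Feature Elimination Is Redundant Only for Centroids, and Universal on Three Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Feature Elimination (RFE) retrains a support vector machine after every deletion. Bedo, Sanderson and Kowalczyk observed that retraining becomes redundant when the regularisation constant $C$ tends to $0$ and the machine turns into a centroid classifier. We ask what the recursion can do away from this limit. We prove that centroid rules are the only symmetric kernel rules for which it is redundant. For every convex calibrated loss, there are three training samples on which varying $C$ makes RFE select *every* feature set containing two fixed features. For the usual SVMs and ridge regression, again on three samples, computing the selection is P-complete and tuning $C$ is NP-hard. Gaussian noise in the data reduces the expected number of elimination orders to $O(n^3)$ per unit of $\ln C$, for $n$ features and a fixed relative noise level.

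## 1 Introduction

*Recursive Feature Elimination* (RFE) [1] fits a linear *Support Vector Machine* (SVM), discards the feature of least absolute weight, and starts again on what is left. The survivors form a *signature*, such as a short list of marker genes. *Author unmasking* [2] runs the same loop but discards the features of greatest weight.

Huang and Kecman [3] found that the regularisation constant $C$ affects the performance of RFE, with small values doing well. Bedo, Sanderson and Kowalczyk [4] passed to the limit $C\to0$ and obtained a centroid classifier. Its weights do not react to deletions, so neither the recursion nor a search for $C$ is needed. Does any other classifier share this property? If not, how much can the recursion compute, and how much control does it give $C$ over the signature? We show that the centroid is the only such classifier. We also show that three samples suffice for the recursion to read the digits of $C$ and evaluate an arbitrary Boolean circuit on them.

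Earlier theory for backward elimination mainly gives conditions for recovering the relevant features [5,6,7]. The closest results to ours concern regularisation paths. The path of a single SVM can be exponentially long, in a construction with $2d+2$ samples in $\mathbb R^d$ [8]. So can the Lasso path [9], and a restricted validation problem for the Lasso is NP-complete [10]. In our constructions the sample size is three, which is the least possible. Each fit has only two dual variables, so the difficulty is due to the recursion alone. Polynomial bounds are known for the Lasso path under noise [11], and for one-parameter greedy heuristics whose objects have polynomially many possible attribute values [12]. Neither covers RFE, where a weight depends on the whole surviving set.

Several general ideas are borrowed: circuit simulation by greedy algorithms [13], extraction of digits from one real parameter [14], hiding a hard problem in a long path [15], and smoothed analysis through the gap between the best and second best choice [16,17].

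Section 2 characterises the centroid and proves the result on subsets. Section 3 deals with computational cost and Section 4 with noisy data. Section 5 discusses the scope of the results.

## 2 Theory

We use the linear, class balanced machines of [4]. Let $(\mathbf x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, be a training set with $m_y\ge1$ samples of label $y$, and let $X$ be the matrix with rows $\mathbf x_i$. The machine minimises

$$R^{reg}[\mathbf w,b]:=\|\mathbf w\|^2+C\sum_i\frac{1}{2m_{y_i}}\,l\big(1-y_i(\mathbf w\cdot\mathbf x_i+b)\big).\tag{1}$$

A loss $l:\mathbb R\to[0,\infty)$ is *admissible* if it is convex and differentiable at $1$, with $l'(1)>0$. These are the convex classification calibrated losses [18]. The *standard* losses are $\xi^2$, $\max(0,\xi)^2$ and $\max(0,\xi)$.

For an admissible loss the minimum is attained and $\mathbf w$ is unique. Moreover, $\mathbf w=0$ exactly when the class centroids $\bar{\mathbf x}_{+1}$ and $\bar{\mathbf x}_{-1}$ coincide. Indeed, $R^{reg}[0,b]$ is minimal at $b=0$, and the $\mathbf w$-gradient there is $-\frac C2l'(1)(\bar{\mathbf x}_{+1}-\bar{\mathbf x}_{-1})$.

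Throughout, RFE removes one feature per iteration and breaks ties by index. The *signature of size $k$* is the set of the last $k$ features, and the corresponding classifier is the machine trained on them.

### 2.1 Feature Selection without Recursion

Fix the labels. A *kernel rule* assigns to every data matrix $X$ with $m$ rows the weights $\mathbf w=X^\top\mathbf a(XX^\top)$. Here $\mathbf a$ is any function that is nonzero on positive definite matrices. By the representer theorem, all the machines (1) are kernel rules.

A rule is *symmetric* if permuting samples within a class leaves $\mathbf w$ unchanged. It *needs no recursion* if, whenever $X$ has rank $m$ and $|w_i|<|w_j|$, RFE with this rule removes $i$ before $j$.

**Theorem 1.** *If a symmetric kernel rule needs no recursion, then on all data of rank $m$ its weight vector is proportional to one fixed linear combination of $\bar{\mathbf x}_{+1}$ and $\bar{\mathbf x}_{-1}$.*

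No continuity or convexity is assumed.

*Proof.* Let $K_0$ and $K_1-K_0$ be positive definite, and suppose that $\mathbf a_0:=\mathbf a(K_0)$ and $\mathbf a_1:=\mathbf a(K_1)$ are not parallel. Choose $\mathbf z,\mathbf z'\in\mathbb R^m$ with

$$\mathbf z\cdot\mathbf a_0=\mathbf z'\cdot\mathbf a_1=\eta,\qquad \mathbf z'\cdot\mathbf a_0=\mathbf z\cdot\mathbf a_1=2\eta,\qquad\eta>0.$$

Scale them down until $K_0-\mathbf z\mathbf z^\top-\mathbf z'\mathbf z'^\top=AA^\top$ with $A$ invertible. After multiplying $A$ on the right by an orthogonal matrix, we may assume that $A^\top\mathbf a_1$ has no zero entry.

The matrix $X_0:=[A,\mathbf z,\mathbf z']$ has Gram matrix $K_0$, so RFE on $X_0$ removes $\mathbf z$ before $\mathbf z'$. Form $X_1$ by appending $N^2$ copies of each column of $(K_1-K_0)^{1/2}/N$. Its Gram matrix is $K_1$, so RFE on $X_1$ removes $\mathbf z'$ before $\mathbf z$. For large $N$, however, the appended columns have the smallest weights and are removed first. RFE then continues as on $X_0$, a contradiction.

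Any positive definite $K$ and $K'$ both lie below $K+K'$. Hence every $\mathbf a(K)$ is parallel to $\mathbf a(I)$. Symmetry applied to $X=I$ shows that $\mathbf a(I)$ is constant on each class. □

### 2.2 Formal Results for Three Samples

Let the labels be $(+1,+1,-1)$. We describe feature $j$ by a vector $\mathbf z_j\in\mathbb R^2$, meaning that its values on the three samples are $(2z_j^{(1)},2z_j^{(2)},0)$. Let $Z$ have columns $\mathbf z_j$. Minimising (1) over $b$ leaves $\|\mathbf w\|^2+C\,L(Z\mathbf w)$, with the finite convex function

$$L(\mathbf v):=\min_b\Big[\tfrac14l(1-b-2v_1)+\tfrac14l(1-b-2v_2)+\tfrac12l(1+b)\Big].$$

For a feature set $S$ put $K_S:=\sum_{j\in S}\mathbf z_j\mathbf z_j^\top$. If $K_S$ is positive definite, the optimality condition gives

$$w_j=C\,\mathbf z_j\cdot\boldsymbol\alpha(CK_S),\qquad j\in S,\tag{2}$$

where $\boldsymbol\alpha(K)$ is the unique solution of $-2\boldsymbol\alpha\in\partial L(K\boldsymbol\alpha)$. It is nonzero, because the centroid difference $Z^\top\mathbf 1$ is nonzero when $Z$ has rank two.

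We first find a point at which the direction of $\boldsymbol\alpha$ responds both to $C$ and to deletions.

**Lemma 1.** *For every admissible loss there are a positive definite $K_0$, a vector $\mathbf e$ orthogonal to $\boldsymbol\alpha_0:=\boldsymbol\alpha(K_0)$, and a vector $\mathbf h$, such that for symmetric $E\to0$*

$$\mathbf e\cdot\boldsymbol\alpha(K_0+E)=-\mathbf h\cdot E\boldsymbol\alpha_0+o(\|E\|),\tag{3}$$

*with $\gamma:=\mathbf h\cdot\mathbf e>0$ and $\kappa:=\mathbf h\cdot K_0\boldsymbol\alpha_0\ne0$.*

*Proof.* Put $\Delta:=\boldsymbol\alpha(K+E)-\boldsymbol\alpha(K)$. Monotonicity of $\partial L$ gives

$$\Delta\cdot(K+E)\Delta\le-\Delta\cdot E\boldsymbol\alpha(K).\tag{4}$$

Thus $\boldsymbol\alpha$ is locally Lipschitz, and by Rademacher's theorem it is differentiable almost everywhere.

We claim that for $K=\left(\begin{smallmatrix}5&-2\\-2&1\end{smallmatrix}\right)$ the direction of $\boldsymbol\alpha(CK)$ depends on $C$. The convex function $L$ is bounded above by the expression with $b=0$, with equality at $\mathbf v=0$. So $L$ is differentiable at $0$, with gradient $-\frac12l'(1)\mathbf 1$. Since $\|\mathbf w\|^2\le C\,l(1)$, it follows that $\boldsymbol\alpha(CK)\to\frac14l'(1)\mathbf 1$ as $C\to0$.

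If the direction were constant, $\mathbf v=Z\mathbf w$ would always be a positive multiple of $K\mathbf 1=(3,-1)$. One of $1-b-2v_2$ and $1+b$ would then be at least $1$, giving $L(\mathbf v)\ge\frac14l(1)+\frac34\inf l>\inf l$. But $L(Z\mathbf w)\to\inf L=\inf l$ as $C\to\infty$. This proves the claim.

If the radial derivative of $\boldsymbol\alpha/\|\boldsymbol\alpha\|$ vanished almost everywhere, then by Fubini's theorem and continuity the direction would be constant on every ray. Hence at some $K_0$ the derivative $\boldsymbol\alpha'$ exists and satisfies $\mathbf e\cdot\boldsymbol\alpha'[K_0]\ne0$ for nonzero $\mathbf e\perp\boldsymbol\alpha_0$.

By (4), $\boldsymbol\alpha'[E]\cdot K_0\boldsymbol\alpha'[E]\le-\boldsymbol\alpha'[E]\cdot E\boldsymbol\alpha_0$. In particular $\boldsymbol\alpha'[E]=0$ whenever $E\boldsymbol\alpha_0=0$. Therefore $\boldsymbol\alpha'[E]=-HE\boldsymbol\alpha_0$ for a matrix $H$ with $\mathbf v\cdot H\mathbf v\ge H\mathbf v\cdot K_0H\mathbf v$ for all $\mathbf v$.

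The choice $\mathbf h:=H^\top\mathbf e$ gives (3), $\kappa\ne0$ and $\gamma\ge0$. If $\gamma=0$, then $H\mathbf e=0$. Also $(H+H^\top)\mathbf e=0$, since $H+H^\top$ is positive semidefinite. This gives $\mathbf h=0$, contradicting $\kappa\ne0$. □

Near $K_0$, RFE can be made to play the following game. There are *cards* $(c_j,d_j)\in\mathbb R^2$, $j=1,\dots,n$, and a real *pointer*. At each step the pointer is read with an error of at most $1$, giving a number $\hat u$. A remaining card of greatest *value* $c_j\hat u-d_j$ is removed, and its $c_j$ is subtracted from the pointer. An order that can arise from the initial pointer $u$ is a *play from $u$*.

Given the cards, we define $n+2$ features. The last two are *anchors*. They are not orthogonal to $\boldsymbol\alpha_0$ and they satisfy $\mathbf z_{n+1}\mathbf z_{n+1}^\top+\mathbf z_{n+2}\mathbf z_{n+2}^\top=K_0$. Since $\gamma>0$, the vectors $\mathbf h$ and $\boldsymbol\alpha_0$ are independent, so there is an $\mathbf f$ with $\mathbf f\cdot\boldsymbol\alpha_0=1$ and $\mathbf f\cdot\mathbf h=0$. Card $j$ becomes the feature

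$$\mathbf z_j:=\varepsilon\big((1+\gamma\varepsilon^2d_j)\,\mathbf f+c_j\mathbf e\big).\tag{5}$$

**Lemma 2.** *If $t$ ranges over a bounded set and $\varepsilon>0$ is small enough, then RFE with $C=1+\varepsilon^2t$ removes the cards before the anchors, in the order of a play from $u(t):=\frac\kappa\gamma t+\sum_jc_j$.*

*Proof.* Let $S$ contain both anchors and write $\boldsymbol\alpha=\boldsymbol\alpha(CK_S)$. By (2) and (5), the weight of a card in $S$ is exactly

$$w_j=\rho\,\big(1-\gamma\varepsilon^2(c_j\hat u-d_j)\big),\qquad \rho:=C\varepsilon\,\mathbf f\cdot\boldsymbol\alpha,\qquad \hat u:=-\frac{\mathbf e\cdot\boldsymbol\alpha}{\gamma\varepsilon^2\,\mathbf f\cdot\boldsymbol\alpha}.\tag{6}$$

With sums taken over the cards in $S$,

$$E:=CK_S-K_0=\varepsilon^2\Big(tK_0+\sum_j(\mathbf f+c_j\mathbf e)(\mathbf f+c_j\mathbf e)^\top\Big)+O(\varepsilon^4).$$

Thus $\mathbf h\cdot E\boldsymbol\alpha_0=\varepsilon^2(\kappa t+\gamma\sum_jc_j)+O(\varepsilon^4)$. By (3), uniformly in $S$ and $t$,

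$$\hat u=\frac\kappa\gamma t+\sum_{j\in S,\ j\le n}c_j+o(1).\tag{7}$$

The cards have weights $\varepsilon(1+o(1))$, while the anchor weights stay away from zero. By (6), RFE removes a card of greatest value at $\hat u$. By (7), $\hat u$ is a valid reading of the pointer. □

**Theorem 2.** *Let the loss be admissible, $n\ge1$, and $\mathcal I\subset(0,\infty)$ a nonempty open interval. There are three samples in $\mathbb R^{n+2}$ such that, for every $S\subseteq\{1,\dots,n\}$, the set $S\cup\{n+1,n+2\}$ is a signature for all $C$ in some open subinterval of $\mathcal I$.*

In the construction, the base 4 digits of an affine function of $C$ list the features to be discarded.

*Proof.* Take $c_j=4^j$ and $d_j=c_j^2/2$. The value of card $j$ is $\frac12\hat u^2-\frac12(\hat u-c_j)^2$, so the card nearest to $\hat u$ is removed. Start within distance $1$ of $\sum_{j\notin S}4^j$.

Suppose that only cards outside $S$ have been removed so far, and let $j$ be the largest remaining index outside $S$. Then $4^j-2\le\hat u\le\frac43\,4^j+2$, so card $j$ is strictly the nearest. Hence the complement of $S$ is removed first.

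Lemma 2 realises these starting pointers by intervals of $C$ arbitrarily close to $1$. Multiplying the data by $s$ has the same effect on RFE as multiplying $C$ by $s^2$, which lets us move the intervals into $\mathcal I$. □

**Corollary 1.** *For every admissible loss and every $k$, there are three samples in $\mathbb R^{2k+2}$ whose RFE classifiers of size $k+2$, indexed by $C$ alone, shatter $k$ points.*

*Proof.* Use the construction with $n=2k$, before rescaling. Surviving cards have weights $\varepsilon(1+o(1))$, and $w_{n+1}=\omega+o(1)$ with $\omega\neq0$. For $j\le k$, let $\mathbf p_j$ represent the functional $w_j-\frac{\varepsilon}{2\omega}w_{n+1}$. It is positive if $j$ survives and negative otherwise. Every subset of $\{1,\dots,k\}$ is the trace of a $k$-element set $S$. Scale the $\mathbf p_j$ until they dominate the finitely many biases involved. □

Both the third sample and the recursion are needed. With two samples, $\mathbf w$ is a multiple of $\mathbf x_1-\mathbf x_2$ for every $C$. With three samples, ranking by a single fit gives only $O(n^2)$ orders, since two features can exchange places at no more than two directions of $\pm\boldsymbol\alpha$.

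## 3 Cost of the Recursion and of the Search for $C$

For the standard losses we make the simulation explicit, and control it for all $C>0$.

**Lemma 3.** *Let the loss be standard, and let $M$ and the cards be integers with $n,|c_j|,|d_j|\le M$. The data (5) can be chosen as explicit rationals with $O(\log M)$ bits, so that:*

*(a) for every $C>0$ and every $S$ containing the anchors, $\rho>0$, the card weights lie in $[0.9\rho,1.1\rho]$, and the anchor weights are larger;*

*(b) whenever $|u(t)|\le M^2$, the conclusion of Lemma 2 holds, with $C\le2$ and $\rho\ge\varepsilon/2$;*

*(c) for every $C>0$ such that $|\hat u|\le M$ on the full feature set, RFE follows a play.*

*Proof.* Take the anchors $(1,0)$ and $(0,3)$, so that $K_0=\mathrm{diag}(1,9)$. By the usual SVM duality, $\boldsymbol\alpha(K)$ minimises

$$\tfrac12\boldsymbol\alpha\cdot(K+D)\boldsymbol\alpha-\alpha_1-\alpha_2 .$$

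For the losses $\xi^2$ and $\max(0,\xi)^2$ we have $D=\frac12\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, and the domains are $\mathbb R^2$ and $[0,\infty)^2$. For $\max(0,\xi)$ we have $D=0$, and the domain is $[0,\frac14]^2$.

Let $K=C\tilde K$, where $C>0$ is arbitrary and $\tilde K$ is within $0.01$ of $K_0$ in each entry. Put $q:=\alpha_2/\alpha_1$, and let $q_0$ be its value at $K_0$.

*Case of the quadratic losses.* The unconstrained minimiser has positive entries, so the two machines agree, and

$$q=\frac{1+K_{11}-K_{12}}{1+K_{22}-K_{12}}\in[\tfrac1{10},1].\tag{8}$$

Here $q_0=\frac15$, $\boldsymbol\alpha_0=\frac1{13}(5,1)$, $H=(K_0+D)^{-1}$ and $\mathbf f=\frac{13}6(1,1)$.

*Case of the linear loss.* Exchanging the two coordinates shows that $\alpha_2\le\alpha_1$, so $\alpha_1>0$. If $q<1$, then $\alpha_2<\frac14$, and optimality gives $(K\boldsymbol\alpha)_1\le1\le(K\boldsymbol\alpha)_2$. It follows that

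$$q\ge\frac{K_{11}-K_{12}}{K_{22}-K_{12}}\in(\tfrac1{10},\tfrac18).$$

So $\alpha_2>0$ and $(K\boldsymbol\alpha)_2=1$. If $\frac18<q<1$, then also $(K\boldsymbol\alpha)_1<1$, which forces

$$\alpha_1=\tfrac14,\qquad q=\frac{4-K_{12}}{K_{22}}.\tag{9}$$

Here $q_0=\frac49$, $\boldsymbol\alpha_0=(\frac14,\frac19)$, $H=\mathrm{diag}(0,\frac19)$ and $\mathbf f=(4,0)$.

In both cases take $\mathbf e=(q_0,-1)/(100M)$ and $\mathbf h=H\mathbf e$. Near $C=1$, the value of $q$ at $CK_0$ is $\frac{1+C}{1+9C}$ or $\frac4{9C}$, and it has nonzero derivative. So Lemma 1 holds with $\gamma=\Theta(M^{-2})$ and $|\kappa|=\Theta(M^{-1})$. Put $\varepsilon=1/(AM^2)$ for a large absolute integer $A$. Then $K_S=K_0+O(M\varepsilon^2)$.

For every $C$ we have $\frac1{10}\le q\le1$. Hence $|\mathbf e\cdot\boldsymbol\alpha|\le\alpha_1/(100M)$ and $\alpha_1\le\mathbf f\cdot\boldsymbol\alpha\le5\alpha_1$. The anchor weights are $C\alpha_1$ and $3C\alpha_2$, so (6) gives (a).

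Near $K_0$ the map $\boldsymbol\alpha$ is a smooth rational function, so the remainder in (3) is $O(\|E\|^2)$. For $t=O(M)$ we have $\|E\|=O(M\varepsilon^2)$, and the error in (7) is $O(M^4\varepsilon^2)$. This is below $1$ when $A$ is large. The condition in (b) implies $t=O(M)$, which proves (b).

The condition in (c) implies $|q-q_0|=O(\varepsilon^2)$. Solving (8) or (9) for $C$ gives a smooth function of $(q,\tilde K)$ that equals $1$ at $(q_0,K_0)$. Thus $C=1+O(M\varepsilon^2)$, and again $t=O(M)$. □

Next we show that the game evaluates circuits. Our circuits consist of input gates and NOR gates of fan-in at most two. A NOR gate of fan-in zero is the constant $1$.

**Lemma 4.** *From a circuit with $N$ gates, $p$ of which are inputs, one can construct integer cards, three of them marked, a number of steps $\tau$, and a bound $M=\mathrm{poly}(N,2^p)$ as in Lemma 3. The construction takes polynomial time, and logarithmic space if $p=0$. It has the following properties.*

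*(a) For each input there is an explicit integer $u$ with $|u|\le M$ such that, in its first $\tau$ steps, every play from $u$ removes no marked card if the output is $1$, and removes the marked "reject" card if the output is $0$.*

*(b) If $|\hat u|>M$, the card of greatest value is marked.*

*(c) If some play removes no marked card in its first $\tau$ steps, the circuit is satisfiable.*

*Proof.* We turn the circuit into a program, and the program into cards.

*Step 1: the program.* It has states $1,\dots,V$ and a real register $r$. States are of two kinds.

- A *list state* has a list of instructions $(v',\delta)$. Its $k$-th visit executes the $k$-th instruction, which subtracts $\delta$ from $r$ and moves to $v'$.
- A *test state* $v$ has a threshold $\theta$. It moves to $v+2$ if $r>\theta+1$, to $v+1$ if $r<\theta-1$, and to either otherwise. These upper and lower branches are private list states with one instruction each.

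Order the gates topologically, with the inputs first. Put $W=2^{p+2}$, $Y=8W$ and $\theta_i=2^{p+2-i}$ for $1\le i\le p$. The program starts in state $1$ with $r=x\in[-4,W+4]$. It treats the gates in order, adding $Y$ to $r$ at the start of each.

Input gate $i$ is a test with threshold $iY+\theta_i$. Its upper branch gives the value $1$ and subtracts $\theta_i$, and its lower branch gives the value $0$. Nothing else changes $r$. Therefore $|r-iY|\le2W$ while gate $i$ is treated.

A wire leaving gate $i$ has a list state with two instructions. Gate $i$ visits this state exactly when its value is $1$. The receiving gate visits it later, to read the wire.

- The first instruction leads to a test with threshold $(i+\frac12)Y$, which identifies the visitor. The lower branch resumes gate $i$. The upper branch resumes the receiving gate with the answer $0$.
- The second instruction resumes the receiving gate with the answer $1$.

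A NOR gate reads its incoming wires in turn. It takes the value $0$ as soon as it reads a $1$, and the value $1$ otherwise. At the end, the program passes through a *reject* state if the output is $0$. In either case it then enters a sink with $T:=2V$ looping instructions.

Each test is visited at most once, and each state other than the sink at most twice. So $T$ moves suffice, and $V=O(N)$. Every run evaluates the circuit on some input. The start $x=2+\sum_i\beta_i\theta_i\in[0,W]$ forces the input $(\beta_1,\dots,\beta_p)$, since $r$ is then at distance at least $2$ from each input threshold when it is tested.

*Step 2: the cards.* Put $U=4(N+1)Y$, so that $|r|+1$, $|\delta|$ and $|\theta|$ never exceed $U/4$. Put $Q=U(V+1)$ and $\Lambda=100\,TVU$. State $v$ with register $r$ is encoded by the pointer $\Lambda v+r$.

Each instruction $(v',\delta)$ of state $v$ gives a *forward card*

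$$c=\Lambda v+s,\qquad d=\tfrac12\Lambda^2v^2+\Lambda vs+g,\qquad s:=Uv'+\delta\in(0,Q].$$

For the $k$-th instruction of a list, $g=kUQ$. A test counts as the two instructions $(v+1,0)$ and $(v+2,0)$, with $g=s\theta$. Each state $v'$ also has $T$ identical *return cards*

$$c=-(\Lambda+U)v',\qquad d=\tfrac12(\Lambda+U)Uv'^2.$$

All these $d$ are positive. The values of forward and return cards are, respectively,

$$\tfrac12\hat u^2-\tfrac12(\hat u-\Lambda v)^2+s(\hat u-\Lambda v)-g,\qquad\frac{\Lambda+U}{2U}\big(\hat u^2-(\hat u+Uv')^2\big).\tag{10}$$

Suppose that $\hat u=\Lambda v+\hat r$ with $|\hat r-r|\le1$. Return cards have negative value. Forward cards of $v$ have value at least $\frac12\hat u^2-2TUQ>0$. Any other state $v''$ has $\Delta:=|\hat u-\Lambda v''|\ge49TQ$, so its forward cards have value at most

$$\tfrac12\hat u^2-\tfrac12\Delta^2+Q\Delta+TUQ<\tfrac12\hat u^2-2TUQ.$$

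Hence the forward card of $v$ that maximises $s\hat r-g$ is removed. For a list this is the first unused instruction, because $|s\hat r|\le UQ/4$. For a test it is a permitted branch, because $s\hat r-g=s(\hat r-\theta)$.

The pointer is now $-Uv'+(r-\delta)$, and its reading is within $U/4$ of $-Uv'$. Forward cards have negative value. By (10), the return cards of $v'$ have positive value and beat all other return cards. Removing one gives the pointer $\Lambda v'+(r-\delta)$. Thus two steps of the game perform one move of the program. All readings satisfy $|\hat u|\le J:=2\Lambda V$.

*Step 3: starting the program.* Add two *start cards* and two *guards*:

$$F_1=(2J-W,\,-18J^2),\qquad F_2=(-J-\Lambda,\,-9J^2),\qquad G_\pm=(\pm\Omega,\ \Omega(J+2)),$$

where $\Omega=23J^2$. Mark the guards and the forward card of the reject state. Put $\tau=2T+2$ and $M=\Omega(J+2)$.

Every card other than a guard has $|c|\le2J$ and $|d|\le18J^2$. For $|\hat u|\le J+3$ these cards have $|c\hat u|\le4J^2$, so among them $F_1$ is best and $F_2$ is second. The guards have values $\Omega(\pm\hat u-J-2)$. They lose to all other cards when $|\hat u|\le J+1$, and one of them wins when $|\hat u|\ge J+3$. This proves (b).

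Write the initial pointer as $J-W+x$. Removing $F_1$ and $F_2$ takes it to $-J+x$ and then to $\Lambda+x$, which starts the program. If $x\in[0,W]$, every play does this, and (a) follows from Step 1.

Conversely, suppose that a play avoids the guards in its first two steps. Both readings then satisfy $|\hat u|<J+3$. So the play removes $F_1$ and $F_2$, and $-4<x<W+4$. It goes on to evaluate the circuit on some input, which proves (c). □

**Theorem 3.** *For each standard loss, deciding whether a given feature lies in the signature of a given size is P-complete. This holds for $C=1$ and three training samples whose entries are rationals with $O(\log n)$ bits.*

The centroid ranking is a single sort. In contrast, unless $\mathrm{NC}=\mathrm P$, no algorithm reproduces RFE in polylogarithmic time on polynomially many processors.

*Proof.* Each iteration solves a quadratic program in two variables, so the problem is in P. Evaluating a NOR circuit with constant inputs is P-complete under logarithmic space reductions [13]. Apply Lemma 4 with $p=0$, and let $u$ be its starting pointer.

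Replacing each $d_j$ by $d_j+c_j(\sum_ic_i-u)$ turns plays from $u$ into plays from $\sum_ic_i=u(0)$. All numbers remain polynomial in $N$. By Lemma 3(b) with $t=0$, the reject feature survives $\tau$ iterations exactly when the output is $1$. □

**Theorem 4.** *For each standard loss the following problem is NP-hard. Given three training samples, a size $k$ and two validation samples, decide whether for some $C>0$ the RFE classifier of size $k$ is correct on both validation samples.*

Here "correct" means $y(\mathbf w\cdot\mathbf x+b)>0$, and any optimal bias may be used.

*Proof.* We reduce from circuit satisfiability. Apply Lemmas 4 and 3, and put $k=n+2-\tau$. The anchors always survive, and $\rho=\varepsilon(f_1w_{n+1}+f_2w_{n+2}/3)$ is linear in $\mathbf w$. So there is a rational vector $\mathbf p$ with

$$\mathbf w\cdot\mathbf p=\frac{100}\varepsilon\Big(\sum_{j\text{ marked}}w_j-\frac52\rho\Big).$$

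By Lemma 3(a), the bracket is at least $0.2\rho$ if all three marked features survive, and is negative otherwise. The validation samples are $(\mathbf p,+1)$ and $(-\mathbf p,-1)$.

If both are classified correctly, then $\mathbf w\cdot\mathbf p>0$, so all marked features survive. By (6) and Lemma 4(b), the first reading satisfies $|\hat u|\le M$. By Lemma 3(c), RFE follows a play, and by Lemma 4(c) the circuit is satisfiable.

If the circuit is satisfiable, Lemmas 4(a) and 3(b) give a $C\le2$ with $\mathbf w\cdot\mathbf p\ge10$. From $R^{reg}[\mathbf w,b]\le R^{reg}[0,0]=C$ we obtain

$$\|\mathbf w\|^2\le2,\qquad l(1+b)\le2,\qquad l(1-b-\mathbf w\cdot\mathbf x_1)\le4.$$

As $\|\mathbf x_1\|\le2.1$, these imply $|b|\le6$. Both validation samples are therefore classified correctly. □

## 4 Elimination on Noisy Datasets

The datasets above rely on nearly equal weights. We now show that measurement noise rules out their exponential behaviour, for any number of samples.

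Call $C$ *regular* if no iteration has a tie for the smallest absolute weight. Let $\mathcal N$ be the supremum, over increasing finite sequences of regular values in $[C_1,C_2]$, of the number of times the elimination order changes.

**Theorem 5.** *Let the loss be admissible and $X=\bar X+\sigma G$, where the columns of $\bar X$ have norm at most $\beta$ and $G$ has independent standard normal entries. Then each fixed $C$ is almost surely regular, and*

$$\mathbb E\,\mathcal N\le n^3\Big(1+\frac{3\beta}\sigma\Big)\ln\frac{C_2}{C_1}.$$

A union bound over surviving sets would cost a factor $2^n$. We avoid it by rotating two features into each other, which leaves the weights of all other features unchanged.

*Proof.* Almost surely the centroids differ in every coordinate. So $\mathbf v:=\mathbf w/\|\mathbf w\|$ is defined for all $C$ and all nonempty feature sets.

*Step 1: stability in $C$.* Fix a feature set. Let $\mathbf w,\mathbf w'$ be the solutions for $C,C'$, and put $\eta=|\ln(C/C')|$. Monotonicity of the subdifferential of the loss term, minimised over $b$, gives $(\mathbf w/C-\mathbf w'/C')\cdot(\mathbf w-\mathbf w')\le0$. Hence

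$$\Big(\frac1C+\frac1{C'}\Big)\mathbf w\cdot\mathbf w'\ge\frac{\|\mathbf w\|^2}C+\frac{\|\mathbf w'\|^2}{C'}\ge\frac{2\|\mathbf w\|\|\mathbf w'\|}{\sqrt{CC'}}.$$

So $\mathbf v\cdot\mathbf v'\ge1/\cosh(\eta/2)\ge1-\eta^2/8$, that is, $\|\mathbf v-\mathbf v'\|\le\eta/2$.

The *gap* of an iteration is the difference between the two smallest $|v_j|$. Let $\Gamma(C)$ be the least gap in the run. By induction on the iterations, if $\Gamma(C)>\eta/\sqrt2$ then $C$ and $C'$ give the same order.

*Step 2: small gaps occupy few angles.* Fix $C$, $\delta>0$, a size $s\ge2$ and features $i\ne k$. Let $A_{iks}$ be the event that $i$ and $k$ are among the last $s$ features, that $i$ is removed next, and that the gap of this iteration is at most $\delta$.

Consider the *protected* run, which is never allowed to remove $i$ or $k$, and stop it when $s$ features remain. At that point put

$$r_{iks}:=\sqrt{v_i^2+v_k^2},\qquad \mu:=\min_{j\ne i,k}|v_j|,$$

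where the minimum is over remaining features and $\mu=\infty$ if $s=2$. On $A_{iks}$ the protected run agrees with the true run up to this point. In the true run $\sum_{k\ne i}\sqrt{v_i^2+v_k^2}\ge1$, with the sum over remaining features. Therefore

$$\mathbf 1\{\Gamma(C)\le\delta\}\le\sum_{i,k,s}r_{iks}\,\mathbf 1_{A_{iks}}.\tag{11}$$

Let $X_\theta$ be obtained by rotating columns $i$ and $k$ of $X$ into each other through the angle $\theta$. On any feature set containing both, this rotates $(w_i,w_k)$ and fixes the other weights. Hence the order of the protected run, $r=r_{iks}$ and $\mu$ do not depend on $\theta$.

Suppose that $r>0$ and $X_\theta\in A_{iks}$. Then $|v_i|=r\sin\vartheta$ and $|v_k|=r\cos\vartheta$ for some $\vartheta\in[0,\pi/4]$, and

$$0\le\min(\mu,r\cos\vartheta)-r\sin\vartheta\le\delta.$$

The middle expression decreases in $\vartheta$ at rate at least $r/\sqrt2$. Each $\vartheta$ comes from at most four angles $\theta$. So these angles form a set of measure at most $4\sqrt2\,\delta/r$.

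*Step 3: averaging.* Let $\varphi$ be the density of $X$. Rotations preserve Lebesgue measure, so

$$\mathbb E\,[r\mathbf 1_{A_{iks}}]=\frac1{2\pi}\int r\int_0^{2\pi}(\varphi\mathbf 1_{A_{iks}})(X_\theta)\,d\theta\,dX\le\frac{2\sqrt2\,\delta}\pi\int\max_\theta\varphi(X_\theta)\,dX.$$

By periodicity, $\max_\theta\varphi(X_\theta)\le\varphi(X)+\frac12\int_0^{2\pi}|\partial_\theta\varphi(X_\theta)|\,d\theta$. At $\theta=0$, the derivative of $\ln\varphi(X_\theta)$ is $\pm(G_i\cdot\bar X_k-G_k\cdot\bar X_i)/\sigma$, where subscripts denote columns. This is a centred normal variable of variance at most $2\beta^2/\sigma^2$. Consequently

$$\int\max_\theta\varphi(X_\theta)\,dX\le1+2\sqrt\pi\,\beta/\sigma.$$

Summing in (11) gives

$$\Pr[\Gamma(C)\le\delta]\le\sqrt2\,n^3(1+3\beta/\sigma)\,\delta.\tag{12}$$

In particular, $C$ is almost surely regular.

Split $[\ln C_1,\ln C_2]$ into $\ell$ equal parts, and let $\mathcal N_\ell$ count the changes of order between adjacent grid points. By Step 1 and (12), $\mathbb E\,\mathcal N_\ell$ satisfies the stated bound. The order is locally constant at regular values, so $\mathcal N\le\liminf_\ell\mathcal N_\ell$. Fatou's lemma completes the proof. □

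**Corollary 2.** *For author unmasking, where each iteration removes the feature of greatest absolute weight, the same bound holds with $n^{7/2}$ in place of $n^3$.*

*Proof.* Define regularity and gaps by the two largest $|v_j|$. Let $A_{iks}$ be the event that at size $s$ these belong to $i$ and $k$, in this order, and differ by at most $\delta$. On this event $r\ge n^{-1/2}$, and the corresponding angles have measure at most $4\delta/r\le4\sqrt n\,\delta$. Replace (11) by the ordinary union bound and repeat Step 3. □

## 5 Discussion and Conclusions

We have shown that the absence of recursion observed in [4] characterises centroid rules among symmetric kernel rules. The two savings of the centroid approach also correspond to two hardness results: the recursion is P-complete, and the search for $C$ is NP-hard.

*How can three samples support so much computation?* A single fit supplies only one relevant number, the direction of $\boldsymbol\alpha$. This number decides which feature is deleted, and the deletion in turn moves it. The direction thus acts as an address, and the set of surviving features acts as a memory. In the centroid limit the direction is fixed and this feedback disappears.

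The results have limits. They concern the removal of one feature per iteration, with balanced class weights and a linear kernel. Theorems 2 and 4 use exponentially fine differences in the data, while Theorem 3 needs only polynomial precision. Theorem 5 shows that exponentially many orders cannot persist under noise of inverse polynomial size, although we do not know whether its exponent $3$ is optimal. None of the results compares the predictive accuracy of the two approaches on real data.

To conclude, the fact that RFE has a single continuous tuning parameter places almost no restriction on the signatures that tuning can produce, and by Corollary 1 it does not prevent overfitting of a validation set. A guarantee that tuning explores few signatures needs an assumption on the data, and a small amount of independent Gaussian noise is sufficient.
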